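# THE PRICE OF LEAVING THE GRID: LOCAL MINIMAX ADAPTATION FOR THE MINIMIZER OF AN ADDITIVE CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a full grid, the minimizer of a bivariate additive convex regression function can be estimated within a constant factor of the two-point local minimax risk at every function. We study how far this guarantee extends to other designs. The noise is Gaussian, all risks are conditional on the design, and the functions are not bounded unless we say so.

With high probability, $N$ independent uniform points in the square admit a family of functions whose local minimax risks are $O(N^{-2/3}\log^2N)$, while every estimator has maximal risk bounded away from zero. The same holds for a random Latin hypercube and for an arbitrarily small random perturbation of the grid. Measured in repetitions of the experiment, the price of adaptation for these designs is at least of order $N/\log^3N$, and no design has price above $4N$. For a union of $r$ independent Latin hypercubes in the square, the price stays bounded if and only if $r\ge3$. For a single Latin hypercube whose size is a multiple of a fixed integer, we locate the Lipschitz constant at which adaptation breaks down, up to logarithmic factors.

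## 1. Introduction

Locating the extremum of a regression function is a classical problem, under both sequential sampling (Kiefer and Wolfowitz, 1952; Belitser et al., 2012) and passive sampling (Akhavan et al., 2022). For convex functions one can ask for optimality at each individual function. Cai and Low (2015) measure the difficulty at a function by the risk against its hardest single alternative. Cai et al. (2024) show that one estimator of the minimizer attains this benchmark at all univariate convex functions.

Chen (n.d.) treats additive convex functions of $s$ variables. That paper shows that every estimator loses a factor of order $s^{2/3}$ against the benchmark in white noise. It also obtains function-specific guarantees, in white noise and on the full grid $\{0,1/n,\ldots,1\}^s$, by projecting the data onto the axes. For fixed $s$ the loss is only a constant.

The projections require a product structure, and a full grid has $(n+1)^s$ points. In the present paper we ask whether the guarantees survive under designs that are just as evenly spread but are not grids. For several standard designs they do not, already when $s=2$.

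Let $\mathcal F$ be the class of continuous convex functions on $[0,1]$ with a unique minimizer. Let $\mathcal F_s$ consist of the functions $\mathbf f(\mathbf t)=\sum_{k=1}^sf_k(t_k)$ with $f_k\in\mathcal F$. Given a design $X=(\mathbf x_1,\ldots,\mathbf x_N)$ in $[0,1]^s$, we observe

$$y_j=\mathbf f(\mathbf x_j)+\sigma z_j,\qquad 1\le j\le N,\tag{1.1}$$

where the $z_j$ are independent standard normal and $\sigma$ is known. The target is the minimizer $Z(\mathbf f)$. When $X$ is generated at random, it is drawn once and then held fixed, both in the risk and in the benchmark.

### 1.1. Benchmarks and Non-adaptivity

The local minimax risk is

$$R_X(\sigma;\mathbf f)=\sup_{\mathbf g\in\mathcal F_s}\inf_{\hat Z}\max_{\mathbf h\in\{\mathbf f,\mathbf g\}}\mathbb E_{\mathbf h}\|\hat Z-Z(\mathbf h)\|^2 .$$

It already accounts for discretization error and for any lack of identifiability caused by $X$. We use two measures of the price of adaptation. The first is the ratio considered by Chen (n.d.),

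$$\Pi(X)=\inf_{\hat Z}\sup_{\mathbf f\in\mathcal F_s}\frac{\mathbb E_{\mathbf f}\|\hat Z-Z(\mathbf f)\|^2}{R_X(\sigma;\mathbf f)}.\tag{1.2}$$

The second counts the repetitions of the experiment that an estimator needs in order to compete with the benchmark for a single one:

$$\kappa(X)=\inf\Big\{K\ge1:\ \exists\hat Z\ \ \forall\mathbf f\in\mathcal F_s,\ \ \mathbb E_{\mathbf f}\|\hat Z-Z(\mathbf f)\|^2\le B\,R_X(\sqrt K\sigma;\mathbf f)\Big\}.\tag{1.3}$$

Here $B$ is any fixed number above an absolute constant $B_0$, which is determined by the proofs of our upper bounds. By scaling, neither price depends on $\sigma$.

Every design with $N\ge2$ has $\kappa(X)\le4N$. Our main result is that ordinary designs come within a logarithmic factor of this ceiling. For $s=2$, the following bounds hold with probability tending to one.

| Design | $\kappa(X)$ |
|---|---|
| Full grid | at most $2$ |
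| Grid with arbitrarily small random jitter | between $cN/\log^3N$ and $4N$ |
| Independent uniform points | between $cN/\log^3N$ and $4N$ |
| One Latin hypercube | between $cN/\log^3N$ and $4N$ |
| Two independent Latin hypercubes | at least $c\sqrt N/\log^5N$ |
| A fixed number $r\ge3$ of independent Latin hypercubes | $O(1)$ |

The hard functions depend on the design and are steep. For one Latin hypercube, the price becomes unbounded once the components may change by slightly more than $\sigma\log^{7/2}N$ between neighboring levels. It is bounded when they change by at most about $\sigma/\sqrt{\log N}$, provided $N$ is a multiple of a certain absolute constant.

### 1.2. Replicated Designs and Adaptive Procedures

The useful feature of the grid is that it revisits each level of each axis. We show that every design that uses equispaced levels equally often has price $O(s\chi)$, where $\chi$ is the condition number of its main effects. The estimator combines unconstrained least squares with a coarse-to-fine search. For each fixed $s$, a union of $s+1$ random Latin hypercubes has bounded $\chi$ with high probability. Hence $(s+1)(n+1)$ points suffice for adaptation at the resolution of a grid with $(n+1)^s$ points.

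### 1.3. Related Literature

The closest works are Cai et al. (2024) and Chen (n.d.). The non-adaptivity in the latter accumulates over independent coordinates and does not grow with the sample size. Ours comes from confounding between two components and grows polynomially.

In classical additive regression, a component can be estimated about as well as if the others were known (Horowitz et al., 2006; Mammen and Yu, 2007). Ferrere et al. (2026) give recent minimax results for dependent designs. These results concern fixed functions or bounded smoothness classes, so they do not conflict with ours.

Our lower bounds use moment matching (Lepski et al., 1999; Cai and Low, 2011). Lemma 6.1, including its exponent $3/2$, is a version of the construction of Carpentier et al. (2021) for one-sided contamination. We include a proof for completeness. The new steps are to embed that problem in the curvature of a nuisance component, and to show that the resulting functions nevertheless have small local minimax risk. The second step resembles the way active positivity constraints identify the solution of an underdetermined linear system (Donoho and Tanner, 2005).

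Latin hypercubes are due to McKay et al. (1979). The link between two-way layouts and graph Laplacians is well known; see Jochmans and Weidner (2019). Our search is a variant of the localization step of Cai et al. (2024), without sample splitting or a stopping rule.

### 1.4. Organization of the Paper

Section 2 gives the universal upper bound and the main lower bound. Section 3 treats replicated designs, and Section 4 treats Lipschitz components. Section 5 discusses what remains open. All proofs are in Section 6.

### 1.5. Notation

We write $\Phi$ for the standard normal distribution function, $\|\cdot\|$ for the Euclidean norm, and $\|\mathbf h\|_X^2=\sum_j\mathbf h(\mathbf x_j)^2$. Positive constants $c,C$ may change from line to line. They are absolute, except that constants in lower bounds on $\kappa$ may depend on $B$. "With high probability" means with probability tending to one as $N\to\infty$.

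The *levels* are the points $i/n$, $0\le i\le n$. A *Latin hypercube* consists of the points $(\pi_1(i),\ldots,\pi_s(i))/n$, $0\le i\le n$, where the $\pi_k$ are independent uniform permutations of $\{0,\ldots,n\}$.

## 2. Local Minimax Rates and Nonadaptivity

In this section we first relate the benchmark to a modulus of continuity and bound the price of an arbitrary design. We then give a deterministic condition under which this bound is nearly attained.

### 2.1. Local Modulus of Continuity

Define

$$\omega(\delta;\mathbf f)=\sup\{\|Z(\mathbf g)-Z(\mathbf f)\|^2:\ \mathbf g\in\mathcal F_s,\ \|\mathbf g-\mathbf f\|_X\le\delta\},$$

$$Q(\sigma;\mathbf f)=\sup_{\mathbf g\in\mathcal F_s}\|Z(\mathbf g)-Z(\mathbf f)\|^2\,\Phi\Big(-\frac{\|\mathbf g-\mathbf f\|_X}{2\sigma}\Big).$$

Then

$$\tfrac17\,\omega(\sigma;\mathbf f)\le\tfrac12Q(\sigma;\mathbf f)\le R_X(\sigma;\mathbf f)\le Q(\sigma;\mathbf f).\tag{2.1}$$

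The last inequality follows from the likelihood ratio test. For the middle one, the two losses add up to at least $\frac12\|Z(\mathbf g)-Z(\mathbf f)\|^2$, and the minimum of the two densities has integral $2\Phi(-\|\mathbf g-\mathbf f\|_X/2\sigma)$. The first uses $\Phi(-1/2)>2/7$.

**Proposition 2.1 (Universal Upper Bound).** *For every $s$ and every design with $N\ge2$ points, $\kappa(X)\le4N$.*

### 2.2. Non-adaptivity

Let $s=2$, and suppose that the second coordinates of the design points are distinct. Order the points by their second coordinate and group them into $\lfloor N/3\rfloor$ disjoint consecutive *triples*. Each triple has a *middle* and two ends. The end closer to the middle in the second coordinate is the *near end*, and the other is the *far end*. A tie is resolved in favor of the lower end.

**Definition 2.1 (Mixing Design).** Such a design is *$\rho$-mixing* if the following holds. Let $I,I',I''\subset[0,1]$ be intervals, one of length $\ell\ge\rho$ and the other two of length at least $1/16$. Then at least $10^{-8}\ell N$ triples have the first coordinates of their near end, middle and far end in $I$, $I'$ and $I''$, respectively.

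A *jittered grid* is obtained from $\{0,1/n,\ldots,1\}^2$ by moving each point, independently, to a uniform point of $[0,1]^2$ within sup-distance $\eta_n$ of it. The radius $\eta_n\in(0,1/(2n))$ is arbitrary.

**Proposition 2.2.** *With high probability, independent uniform points and a Latin hypercube in $[0,1]^2$ are $(\log^2N/N)$-mixing, and a jittered grid is $N^{-1/3}$-mixing.*

**Theorem 2.1 (Small Benchmark, Constant Risk).** *Let $N$ be sufficiently large, and let $X$ be an $N^{-1/3}$-mixing design in $[0,1]^2$. There is a finite set $\mathcal G\subset\mathcal F_2$, depending on $X$ and $\sigma$, such that*

$$\max_{\mathbf f\in\mathcal G}R_X(\sqrt K\sigma;\mathbf f)\le C\Big(\frac{K\log^3N}{N}\Big)^{2/3}\quad\text{for all }K\ge1,\tag{2.2}$$

*whereas*

$$\inf_{\hat Z}\max_{\mathbf f\in\mathcal G}\mathbb E_{\mathbf f}\|\hat Z-Z(\mathbf f)\|^2\ge\frac1{200}.\tag{2.3}$$

*Moreover, every confidence set for $Z(\mathbf f)$ with coverage at least $0.7$ on $\mathcal G$ has expected squared diameter at least $1/200$ at some $\mathbf f\in\mathcal G$.*

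Comparing (2.2) with (2.3), and using Propositions 2.1 and 2.2, gives the following.

**Corollary 2.1 (Nonadaptivity).** *For each of the three designs in Proposition 2.2, with high probability,*

$$\frac{cN}{\log^3N}\le\kappa(X)\le4N,\qquad\Pi(X)\ge\frac{cN^{2/3}}{\log^2N}.$$

The construction works as follows. The component $f_2$ has large kinks between triples, so convexity restricts it only within each triple. On a random set containing about half of the triples or more, $f_2$ is exactly affine. A single alternative that moves $Z(f_1)$ cannot compensate on many of these triples, because it would have to make $f_2$ concave there. This keeps the benchmark small. The statistician, however, does not know which triples are affine, and averaging over their positions hides the movement of $Z(f_1)$.

## 3. Replicated Designs and Adaptive Optimal Procedures

We now turn to designs that repeat their levels, and determine how much repetition of a Latin hypercube in the square restores adaptivity.

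### 3.1. Least Squares Representation

A design in $[0,1]^s$ is *balanced* if each coordinate takes each of the $n+1$ levels exactly $r$ times, so that $N=r(n+1)$. Let $\lambda_-$ and $\lambda_+$ be the best constants in

$$\lambda_-\,r\sum_k\|u_k\|^2\le\Big\|\sum_ku_k(t_k)\Big\|_X^2\le\lambda_+\,r\sum_k\|u_k\|^2,\tag{3.1}$$

where each $u_k$ is a function on the levels with sum zero. Put $\chi(X)=\lambda_+/\lambda_-$. The full grid has $\chi=1$.

Suppose $\lambda_->0$. Fit a constant and centered main effects $U_1,\ldots,U_s$ by unconstrained least squares. By balance, the constant is orthogonal to the main effects. Thus $U_k$ is Gaussian, its mean is the vector $(f_k(i/n))_i$ up to an additive constant, and

$$\operatorname{Cov}(U_k)\preceq\frac{\sigma^2}{\lambda_-r}\,I.\tag{3.2}$$

On the full grid, the $U_k$ are the projections of Chen (n.d.).

### 3.2. Adaptive Procedure

Each axis is treated separately. For $m$ a power of two, a *block of size $m$* is a set $\{im,\ldots,(i+1)m-1\}$. Its *score* is the sum of $U_k$ over it. The score is $+\infty$ if the block is not contained in $\{0,\ldots,n\}$.

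1. Start with the largest power of two $m\le n+1$. The first two blocks of that size are the candidates.
2. The candidate with the smallest score wins. Retain it, together with those of its two neighbors that are candidates.
3. If $m>1$, take the halves of the retained blocks as the new candidates, halve $m$, and return to step 2.
4. If $m=1$ and $\{\hat i\}$ is the winner, output $\hat Z_k=\hat i/n$.

### 3.3. Statistical Optimality

**Theorem 3.1 (Estimation).** *For a balanced design with $\chi=\chi(X)<\infty$ and every $\mathbf f\in\mathcal F_s$,*

$$\mathbb E_{\mathbf f}\|\hat Z-Z(\mathbf f)\|^2\le C\min\big\{R_X(\sqrt{s\chi}\,\sigma;\mathbf f),\ s\chi\,R_X(\sigma;\mathbf f)\big\}.$$

*Hence $\kappa(X)\le s\chi$ and $\Pi(X)\le Cs\chi$.*

For the grid and fixed $s$, this recovers the known adaptivity. Let $X_r$ be the union, with multiplicities, of $r$ independent Latin hypercubes.

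**Theorem 3.2 (Sufficient Replication).** *Fix $r>s\ge2$. With high probability,*

$$\chi(X_r)\le\Big(\frac{\sqrt r+\sqrt s}{\sqrt{r-1}-\sqrt{s-1}}\Big)^2.$$

**Theorem 3.3 (Two Replicates).** *For $s=2$, with high probability,*

$$\kappa(X_2)\ge\frac{c\sqrt N}{\log^5N},\qquad\Pi(X_2)\ge c\Big(\frac{\sqrt N}{\log^5N}\Big)^{2/3}.$$

Together with Corollary 2.1, these theorems give an exact threshold.

**Corollary 3.1.** *For $s=2$ and fixed $r$, each of $\kappa(X_r)$ and $\Pi(X_r)$ is bounded in probability as $n\to\infty$ if and only if $r\ge3$.*

## 4. Lipschitz Components

So far the size of $\mathbf f$ has been unrestricted. Define $\Pi(X;L)$ and $\kappa(X;L)$ by restricting (1.2) and (1.3) to functions $\mathbf f$ with $L$-Lipschitz components. The benchmark $R_X$ is unchanged.

**Theorem 4.1 (Onset of Nonadaptivity).** *Let $X$ be a Latin hypercube in $[0,1]^2$.*

*(i) With high probability, for all $L>0$,*

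$$\kappa(X;L)\ge\frac{c}{\log^{7/2}N}\min\Big\{\frac{L}{\sigma N},\,N\Big\}.$$

*(ii) There is an absolute integer $r_0$ such that, as $N\to\infty$ through multiples of $r_0$, with high probability $\Pi(X;L)\le C$ for all $L\le\sigma N/\sqrt{\log N}$.*

Up to logarithms, adaptation therefore fails when the change in a component between neighboring levels reaches the noise level.

## 5. Discussion

The function-specific guarantees known on the grid cannot be extended to all evenly spread designs. They are not even stable under small perturbations of the grid. They do extend to much smaller designs in which the levels are repeated and well connected.

Several gaps remain. The bounds on $\kappa$ in Corollary 2.1 differ by a factor $\log^3N$. We have no matching upper bound for two replicates, for the lower bounds on $\Pi$, or for intermediate values of $L$ in Theorem 4.1. For $s\ge3$ we show that $s+1$ replicates suffice, but not that they are necessary.

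Our hard functions are chosen after the design, as is natural for a guarantee meant to hold at all functions under a given design. We make no claim about the risk at a fixed function averaged over designs. For the jittered grid, the slopes of the hard functions grow as the jitter shrinks.

## 6. Proofs

### 6.1. Notation and Preliminary Lemmas

By scaling we take $\sigma=1$. In the lower bounds, $N$ is sufficiently large and

$$q=\lceil2\log_2N\rceil,\qquad t=q^{-3/2}/256 .$$

For $0<w\le1/8$ and $\theta\in\{0,1\}$, define

$$F_\theta(x)=t\max\{|u-(2\theta-1)|,\ 3|u|-3\},\qquad u=(x-\tfrac12)/w.$$

This convex function has minimizer $\frac12+(2\theta-1)w$. Its slopes have absolute value between $t/w$ and $3t/w$, and it is affine on $[0,1/4]$. The difference $F_1-F_0$ is bounded by $2t$ in absolute value and vanishes outside $[\frac12-2w,\frac12+2w]$.

Call $v$ *$\gamma$-steep* on an interval if it is monotone there and $|v(x)-v(x')|\ge\gamma|x-x'|$. We use three elementary facts.

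**(F1)** If $f,g\in\mathcal F$ and all slopes of $f$ have absolute value at least $\gamma$, then $g-f$ is $\gamma$-steep between $Z(f)$ and $Z(g)$. Indeed, $f$ increases and $g$ decreases on the way from $Z(f)$ to $Z(g)$.

**(F2)** Let $v$ be $\gamma$-steep on an interval of length $3\ell$, and let $\mu\in\mathbb R$. Then either $v\ge\mu+\gamma\ell/2$ on one of its outer thirds, or $v\le\mu-\gamma\ell/2$ on one of them.

**(F3)** Consider two priors, indexed by $\theta\in\{0,1\}$, under which $Z(f_1)=\frac12+(2\theta-1)w$. Suppose each gives mass at least $0.9$ to $\mathcal G$, and the two marginal laws of the data are within total variation $0.1$. Then every estimator has risk at least $w^2/3$ at some point of $\mathcal G$. To see this, test $\theta$ by the sign of $\hat Z_1-\frac12$. The two error probabilities sum to at least $0.9$, of which at least $0.7$ comes from $\mathcal G$. Each error costs at least $w^2$.

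**Lemma 6.1.** *For $|b|\le q^{-3/2}/32$ there are finitely supported probability measures $\pi^0_b,\pi^1_b$ on $[0,\sqrt q]$, each with mass at least $1/2$ at $0$, such that*

$$\mathrm{TV}\big(\pi_b^0*\mathcal N(0,1),\ \pi_b^1*\mathcal N(b,1)\big)\le2^{-q}.$$

*Proof.* The case $b=0$ is trivial. By translating and exchanging the two measures, we may assume $b>0$. Let $T=\sqrt q/8$. Let $b=u_0<\cdots<u_q=b+T$ be the extremal points of the Chebyshev polynomial of degree $q$ on $[b,b+T]$.

Lagrange interpolation gives $p(0)=\sum_jc_jp(u_j)$ for every polynomial $p$ of degree at most $q$, where

$$c_j=\prod_{i\ne j}\frac{u_i}{u_i-u_j}.$$

Thus $c_j$ has sign $(-1)^j$, $c_0\ge1$, and $\sum_jc_j=1$. Taking $p$ to be the Chebyshev polynomial gives

$$\sum_j|c_j|=\cosh\big(q\operatorname{arccosh}(1+2b/T)\big)\le\cosh\big(2q\sqrt{b/T}\big)\le\cosh1<3 .$$

Hence the measures

$$\delta_0+\sum_{j\text{ odd}}|c_j|\delta_{u_j}\qquad\text{and}\qquad\sum_{j\text{ even}}c_j\delta_{u_j}$$

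have the same moments up to order $q$, and their common mass is at most $2$. Normalize them. Let $\pi_b^0$ be the first, and let $\pi_b^1$ be the second translated by $-b$.

Before the translation, both measures live on $[0,\sqrt q/4]$. Their $j$th moments therefore differ by at most $(\sqrt q/4)^j$. Expand the two Gaussian mixtures in Hermite polynomials and apply the Cauchy–Schwarz inequality. Their total variation distance is at most

$$\frac12\Big(\sum_{j>q}\frac{(q/16)^j}{j!}\Big)^{1/2}\le\frac12\Big(\sum_{j>q}(e/16)^j\Big)^{1/2}\le2^{-q}.\qquad\square$$

**Lemma 6.2.** *Place $M$ objects uniformly at random in $M$ slots, among which at least $M/30$ disjoint ordered triples of slots are specified. Let $A_1,A_2,A_3$ be sets of objects, one of size $a$ and the other two of size at least $M/20$. With probability at least $1-2e^{-ca}$, at least $2\cdot10^{-8}a$ of the triples receive an element of $A_1\times A_2\times A_3$.*

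*Proof.* By taking $c$ small, we may assume $a\ge300$. Perform $\lfloor a/300\rfloor$ steps. In each step, take an unrevealed object from the set of size $a$ and reveal its slot. If this is the required slot of a previously untouched triple, also reveal the other two objects in that triple.

In total at most $M/100$ objects are revealed and at most $M/300$ triples are touched. Given the past, a step produces a suitable triple with probability at least

$$\Big(\frac1{30}-\frac1{300}\Big)\Big(\frac1{20}-\frac1{100}\Big)^2=4.8\cdot10^{-5}.$$

The number of successes therefore dominates a binomial variable with mean at least $8\cdot10^{-8}a$. Chernoff's inequality completes the proof. $\square$

### 6.2. Proof of Proposition 2.1

Choose $\hat{\mathbf f}\in\mathcal F_s$ whose residual norm is within $1$ of the infimum. This can be done measurably, using a countable subset of $\mathcal F_s$ that is dense for $\|\cdot\|_X$. Then $\|\hat{\mathbf f}-\mathbf f\|_X\le2\|z\|+1$.

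Apply (2.1) at noise level $2\sqrt N$, together with $1/\Phi(-u)\le Ce^{u^2}$. This gives

$$\|Z(\hat{\mathbf f})-Z(\mathbf f)\|^2\le\frac{2R_X(2\sqrt N;\mathbf f)}{\Phi\big(-(2\|z\|+1)/(4\sqrt N)\big)}\le C\,R_X(2\sqrt N;\mathbf f)\,e^{\|z\|^2/(2N)}.$$

The last factor has mean $(1-1/N)^{-N/2}\le2$. $\square$

### 6.3. Proof of Proposition 2.2

For the first two designs, condition on the set of first coordinates and on the set of second coordinates. The pairing between the two sets is uniform. The triples and their near ends are determined by the second set.

With high probability, every interval of length $\ell\ge\log^2N/N$ contains at least $0.8\ell N$ first coordinates. This is immediate for the Latin hypercube. For independent points it follows from Chernoff's inequality, applied to intervals with endpoints in $N^{-1}\mathbb Z$. Three intervals cut out at most $N^6$ different triples of subsets. Lemma 6.2 with $M=N$ and a union bound give the claim.

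For the jittered grid, work within each row and take $M=n+1$. The second coordinates in a row are independent and identically distributed. Given their ordered values, the columns therefore appear in uniform random order. At least $(M-4)/3$ triples lie entirely within the row. An interval of length $\ell\ge N^{-1/3}$ contains the whole jitter range of at least $0.8\ell M\ge0.8N^{1/6}$ columns. Apply Lemma 6.2, take a union bound over rows and sets of consecutive columns, and add the counts over the $M$ rows. $\square$

### 6.4. Proof of Theorem 2.1

We prove a more general statement, which is also needed for Theorem 4.1. Let $h$ be the smallest gap between second coordinates. Let $N_w$ be the number of design points with first coordinate in $[\frac12-2w,\frac12+2w]$.

**Proposition 6.1.** *Let $X$ be $\rho$-mixing, with $\log^2N/N\le\rho\le N^{-1/3}$. Let $\log^3N/N\le w\le1/8$, and put $H=t^2wN$. There is a finite set $\mathcal G\subset\mathcal F_2$ with the following properties.*

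*(a) Every estimator has risk at least $w^2/3$ somewhere on $\mathcal G$. The same bound holds for the expected squared diameter of any confidence set with coverage $0.7$ on $\mathcal G$.*

*(b) For $\mathbf f\in\mathcal G$ and $K\le H$, we have $R_X(\sqrt K;\mathbf f)\le C\rho^2+Cw^2(K/H)^{2/3}$.*

*(c) The components of each $\mathbf f\in\mathcal G$ have Lipschitz constant at most $C(N_w+wN)\sqrt q/h$.*

Theorem 2.1 is the case $w=1/8$ and $\rho=N^{-1/3}$. For $K>H$, the bound (2.2) follows from $R_X\le2$.

*Proof.* **Step 1: the priors.** In the $j$th triple, the second coordinate of the middle is a convex combination of those of the ends, with weight $a_j\ge1/2$ on the near end. Let $D_j\in\mathbb R^N$ be the unit vector obtained by normalizing the vector with entries $a_j,-1,1-a_j$ at the near end, middle and far end, and zeros elsewhere. The normalizing divisor is at most $\sqrt2$.

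The $D_j$ are orthonormal. For a convex function $g_2$ of the second coordinate we have $\langle D_j,g_2\rangle\ge0$, with equality if $g_2$ is affine across the triple.

Let $\psi\in\mathbb R^N$ list the values of $F_1-F_0$ at the first coordinates. Put $b_j=\langle D_j,\psi\rangle$, so that $|b_j|\le2\sqrt3\,t$. Call a triple *marked* if $\psi$ is not identically zero on it.

Under prior $\theta$, draw independent variables $\xi_j\sim\pi^\theta_{b_j}$ for the marked triples, and set $\xi_j=0$ for the others. Define

$$e=-\theta\psi+\sum_j(\theta b_j+\xi_j)D_j .$$

Then $\langle D_j,e\rangle=\xi_j\ge0$ and $\|e\|_\infty\le2\sqrt q$.

Let $\bar e$ be the piecewise linear interpolant of $e$ as a function of the second coordinate, extended by constants to $[0,1]$. Its slopes are bounded in absolute value by $\Lambda=4\sqrt q/h$. At the middle of triple $j$, the jump in its slope is a positive multiple of $\xi_j$.

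The vector $e$ is supported on the marked triples and the at most two ungrouped points. Let $P$ consist of the second coordinates of these points and of their neighbors in the ordering, with all middles removed. All remaining kinks of $\bar e$ lie in $P$, and $|P|\le4N_w+3$.

By mixing, at least $cN$ near ends have first coordinate in $[1/16,3/16]$. Three of them therefore have second coordinates $p^-<p^*<p^+$ with $p^+-p^-\le C/N$. Set $f_1=F_\theta$ and

$$f_2(x)=\bar e(x)+\Lambda\sum_{p\in P}|x-p|+\Big(\Lambda(|P|+1)+\frac{wN}{h}\Big)|x-p^*| .$$

Then $f_2$ is convex, its minimizer is $p^*$, and its slopes have absolute value at least $wN/h$. Property (c) follows.

Call triple $j$ *active* if $\xi_j=0$. The function $f_2$ is affine across every active triple.

**Step 2: the mixtures are close.** The mean of the data is

$$\mu_0+\sum_j(\theta b_j+\xi_j)D_j,$$

where the vector $\mu_0$ depends on neither $\theta$ nor $\xi$. By orthonormality and Lemma 6.1, the two marginal laws of the data are within total variation $N2^{-q}\le1/N$.

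The triples are active independently, each with probability at least $1/2$. Call a draw *good* if at least a quarter of the triples counted in Definition 2.1 are active, for every admissible choice of $I,I',I''$. At most $N^6$ sets of triples arise in this way, and each has at least $c\log^2N$ elements. By Hoeffding's inequality, a draw is good with probability at least $1-1/N$.

Let $\mathcal G$ be the set of good draws from either prior. Fact (F3) gives (a) for estimators. For a confidence set, work under prior $0$. With probability at least $0.4-4/N$, the draw is good and the set contains both points $(\frac12\pm w,p^*)$. This gives the rest of (a).

**Step 3: the key inequality.** Fix $\mathbf f\in\mathcal G$ and $\mathbf g\in\mathcal F_2$. Put $\delta=\|\mathbf g-\mathbf f\|_X$ and $v_k=g_k-f_k$. We claim that, for $\ell\ge\rho$,

$$v_1\text{ is }\gamma\text{-steep on an interval of length }3\ell\quad\Longrightarrow\quad\gamma^2\ell^3N\le C\delta^2.\tag{6.1}$$

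The function $v_1$ is convex on $[0,1/4]$, so it is monotone on one half of that interval. Splitting that half in two gives intervals $J_-,J_+$ of length $1/16$ and a number $\mu$ such that $v_1\le\mu$ on $J_-$ and $v_1\ge\mu$ on $J_+$.

By (F2), there is an interval $J$ of length $\ell$ on which either $v_1\ge\mu+\gamma\ell/2$ or $v_1\le\mu-\gamma\ell/2$. In the first case take $(I,I',I'')=(J,J_-,J_+)$. In the second take $(J_+,J,J_+)$. Since $a_j\ge1/2$, every triple counted by these intervals satisfies

$$\langle D_j,v_1\rangle\ge\frac{\gamma\ell}{4\sqrt2}.$$

At least $c\ell N$ of these triples are active. For an active triple, $\langle D_j,v_2\rangle=\langle D_j,g_2\rangle\ge0$, and so $\langle D_j,\mathbf g-\mathbf f\rangle\ge\gamma\ell/(4\sqrt2)$. Bessel's inequality now gives (6.1).

**Step 4: the benchmark.** Combining (F1) and (6.1), with $\gamma=t/w$, gives

$$|Z(g_1)-Z(f_1)|\le3\rho+Cw(\delta^2/H)^{1/3}.$$

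We next control the second coordinate. Suppose $v_1$ has a one-sided slope of absolute value $\gamma$ at a point of $[1/16,3/16]$. By convexity, it is then $\gamma$-steep on $[0,1/16]$ or on $[3/16,1/4]$. Hence (6.1) shows that $v_1$ varies by at most $C\delta/\sqrt N$ on $[1/16,3/16]$.

If $Z(g_2)\ge p^+$, then $g_2(p^+)\le g_2(p^*)$, so $v_2(p^*)-v_2(p^+)\ge wN$. The values of $\mathbf g-\mathbf f$ at the two corresponding design points differ by at most $2\delta$. It follows that $wN\le C\delta$. The case $Z(g_2)\le p^-$ is symmetric. Thus $\delta\le\sqrt{wN}$ implies $|Z(g_2)-p^*|\le C/N$.

Now use (2.1) and $\Phi(-u)\le e^{-u^2/2}$, treating $\delta\le\sqrt{wN}$ and $\delta>\sqrt{wN}$ separately:

$$R_X(\sqrt K;\mathbf f)\le C\rho^2+Cw^2(K/H)^{2/3}+2e^{-wN/(8K)}.$$

For $K\le H$, the last term is at most $2e^{-1/(8t^2)}\le\rho^2$. This proves (b). $\square$

### 6.5. Proof of Theorem 3.1

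Fix an axis $k$, and let $i^*$ minimize $f_k(i/n)$ over $0\le i\le n$. Define

$$\Delta(m)=\min_\pm f_k\big((i^*\pm m)/n\big)-f_k(i^*/n),\qquad a_m=\lambda_-r\,m\,\Delta(m)^2/4,$$

where $f_k=+\infty$ outside $[0,1]$. Below, $m$ ranges over powers of two with $\Delta(m)<\infty$.

**The error of the search.** At each size there are at most six candidates. They are consecutive, and their unions are nested as the size decreases. The winner always has finite score.

Suppose $i^*$ is first discarded at size $m$. Then $|\hat i-i^*|\le6m$. The winner lies between two and five blocks from the block containing $i^*$, and its score is at most that of its neighbor in the direction of $i^*$. This is one of at most eight fixed comparisons.

By convexity, each of these score differences has mean at least $m\Delta(m)$. By (3.2), its variance is at most $2m/(\lambda_-r)$. It is therefore nonpositive with probability at most $e^{-a_m}$.

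If $i^*$ is never discarded, then $|\hat i-i^*|\le1$. In this case $\hat i\ne i^*$ requires one of two further events, each of probability at most $e^{-a_1}$. Hence

$$\mathbb E(\hat i-i^*)^2\le360\sum_mm^2e^{-a_m}.\tag{6.2}$$

**The modulus on one axis.** Let

$$d_k(\delta)=\sup\Big\{|Z(g)-Z(f_k)|:\ g\in\mathcal F,\ \ r\sum_i(g-f_k)(i/n)^2\le\delta^2\Big\}.$$

We use the water-filling alternatives of Cai et al. (2024). Take $g=\max\{f_k,\mu\}+\epsilon|\cdot-x|$, where $f_k(x)\le\mu$ and $\epsilon$ is small. This shows that

$$r\sum_i\big(\mu-f_k(i/n)\big)_+^2<\delta^2\quad\Longrightarrow\quad|x-Z(f_k)|\le d_k(\delta)\ \text{ whenever }f_k(x)\le\mu.\tag{6.3}$$

The choice $\mu=f_k(i^*/n)$ gives $|i^*/n-Z(f_k)|\le d_k(\delta)$.

Next take $\mu=f_k(i^*/n)+\vartheta\Delta(m)$ with $0<\vartheta\le1$. Fewer than $2m$ terms in (6.3) are nonzero, and each is at most $\vartheta^2\Delta(m)^2$. By convexity, the set $\{f_k\le\mu\}$ has length at least $\vartheta m/n$. Hence $\vartheta m/n\le2d_k(\delta)$ whenever $8\vartheta^2a_m\le\lambda_-\delta^2$. For $\delta^2\le1/\lambda_-$, this yields

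$$(m/n)^2\min\{1,1/a_m\}\le\frac{32\,d_k(\delta)^2}{\lambda_-\delta^2}.\tag{6.4}$$

In (6.2), the terms with $a_m\le1$ sum to at most $4/3$ times the largest $m^2$ among them. Write each remaining term as $(m^2/a_m)\,a_me^{-a_m}$. Since $a_{2m}\ge2a_m$, the factors $a_me^{-a_m}$ have bounded sum. By (6.4),

$$\mathbb E|\hat Z_k-Z(f_k)|^2\le\frac{C\,d_k(\delta)^2}{\lambda_-\delta^2}\qquad\text{for }0<\delta^2\le1/\lambda_-.$$

**Combining the axes.** Change all components at once, and center the changes by adding constants. The upper bound in (3.1) then gives

$$\sum_kd_k(\delta)^2\le\omega\big(\sqrt{s\lambda_+}\,\delta;\mathbf f\big).$$

By (2.1), the choices $\delta^2=1/\lambda_-$ and $\delta^2=1/(s\lambda_+)$ give the two asserted bounds. $\square$

### 6.6. Proof of Theorem 3.2

The map $A:(u_k)_k\mapsto(\sum_ku_k(x_{jk}))_j$ is an $r\times s$ block matrix of independent uniform permutation matrices, restricted to vectors with sum zero.

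We use Theorem 3 of Bordenave and Collins (2019). It states that the operator norm of any fixed polynomial in such matrices and their adjoints converges in probability to the norm of the same polynomial in the generators of a free group $\mathbb F$, acting on $\ell^2(\mathbb F)$ by left translation. This convergence extends to polynomials with matrix coefficients (Male, 2012, Section 7).

Apply it to $A^*A$ and to $rsI-A^*A$. The extreme eigenvalues of $A^*A$ then converge to the endpoints of the spectrum of $A_\star^*A_\star$, where $A_\star$ is the corresponding block matrix of free generators.

By freeness, $A_\star$ is the biadjacency operator of a forest in which input vertices have degree $r$ and output vertices have degree $s$. Root each tree at an input vertex. Write $A_\star=A'+A''$, where $A'u$ at an output vertex is the value of $u$ at its parent, and $A''u$ is the sum over its $s-1$ children. Then

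$$(r-1)\|u\|^2\le\|A'u\|^2\le r\|u\|^2,\qquad\|A''u\|^2\le(s-1)\|u\|^2.$$

Therefore $\|A_\star u\|/\|u\|$ lies between $\sqrt{r-1}-\sqrt{s-1}$ and $\sqrt r+\sqrt{s-1}$. The theorem follows because $\sqrt{s-1}<\sqrt s$. $\square$

### 6.7. Proof of Theorem 3.3

Put $M=n+1$, so that $N=2M$, and take $w=N^{-1/2}$. Form the bipartite multigraph whose vertices are the levels of the two axes and whose edges are the design points. It is a union of even cycles.

Given functions $(v_1,v_2)$ on the levels, let $\phi$ equal $v_1$ on the first axis and $-v_2$ on the second. Then

$$\|v_1+v_2\|_X^2=\mathcal E(\phi):=\sum_{\text{edges }ab}\big(\phi(a)-\phi(b)\big)^2 .$$

The law of the design is invariant under relabeling either axis. We may therefore first draw the graph, orient its cycles, and then assign the levels to the vertices of each side uniformly at random. The number of cycles is that of a uniform permutation, so its mean is at most $1+\log M$. It is at most $\log^2N$ with high probability.

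On each axis, group the levels in $[0,1/4]$ into disjoint consecutive triples. Let $D_j$ be the vector $(1,-2,1)/\sqrt6$ on the $j$th triple. Toss an independent fair coin for each triple. With high probability, each axis has at least $M/30$ triples showing heads.

**Step 1: a nearly invisible direction.** Let $W$ be the set of first-axis levels in $[\frac12-3w,\frac12+3w]$. Let $\psi$ equal $F_1-F_0$ on $W$ and zero at all other vertices. Extend $\psi|_W$ to a function $\phi_0$ by linear interpolation along each cycle between successive vertices of $W$. Put $\phi_0=0$ on cycles that miss $W$. Then $|\phi_0|\le2t$.

Two distinct successive vertices of $W$ that are $2d$ steps apart contribute at most $(4t)^2/(2d)$ to $\mathcal E(\phi_0)$. A given ordered pair of levels is at oriented distance $2d$ with probability at most $1/n$. Therefore

$$\mathbb E\,\mathcal E(\phi_0)\le Ct^2|W|^2\frac{\log N}{N}\le\frac{C}{\log^2N}.$$

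So $\mathcal E(\phi_0)\le1/100$ with high probability. Let $u=(u_1,u_2)$ be the pair corresponding to $\phi_0$. With $A$ the map from functions on the levels to their sum on the design, we have $\|Au\|\le1/10$.

**Step 2: the priors.** Put $b_j=\langle D_j,u\rangle$, so that $|2b_j|\le4\sqrt3\,t\le q^{-3/2}/32$. Under prior $\theta$, draw independent variables $\xi_j$ with $2\xi_j\sim\pi^\theta_{-2b_j}$. These laws have mass at least $1/2$ at zero, so we can couple them with the coins in such a way that heads implies $\xi_j=0$. Define

$$(e_1,e_2)=\theta(u-\psi)+\sum_j(\xi_j-\theta b_j)D_j .$$

This vector vanishes on $W$, and its inner product with $D_j$ is $\xi_j$. Let $\bar e_1,\bar e_2$ be the piecewise linear interpolants, and set

$$f_1=F_\theta+\bar e_1+\Lambda G_1,\qquad f_2=\bar e_2+\Lambda G_2 .$$

Here $G_2$ is the sum of $(\cdot-p)_+$ over all levels $p$ that are not middles of triples. The function $G_1$ is the sum of $(p-\cdot)_+$ over non-middle levels $p\le\min W$, plus the sum of $(\cdot-p)_+$ over levels $p\ge\max W$.

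For a sufficiently large deterministic $\Lambda$, both components are convex and have slopes of absolute value at least $t/w$. Also $Z(f_1)=Z(F_\theta)$. Each component is affine across those of its triples that show heads.

The mean of the data is

$$\mu_0+\theta Au+\sum_j(\xi_j-\theta b_j)AD_j,$$

with $\mu_0$ fixed. Deleting the term $\theta Au$ changes the law by at most $1/20$ in total variation.

After this deletion, the data can be generated from the independent variables $V_j=2\xi_j-2\theta b_j+\mathcal N(0,1)$. Take $\mu_0+\frac12\sum_jV_jAD_j$ and add independent centered Gaussian noise with covariance

$$I-\tfrac14\sum_j(AD_j)(AD_j)^{\top}.$$

This matrix is positive semidefinite, because $\|A\|\le2$ and the $D_j$ are orthonormal. By Lemma 6.1, the two marginal laws are within total variation $1/20+N2^{-q}\le0.1$.

**Step 3: an isoperimetric inequality.** Call a vertex set $S$ *closed* if, on at least one of the two axes, no triple showing heads has its middle in $S$ and both ends outside $S$. Let $\nu(S)$ be the number of connected components of $S$. We claim that, with high probability,

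$$|S|\le C_1\nu(S)\log N\quad\text{for every closed }S\text{ with }|S|\le M.\tag{6.5}$$

Fix the graph and the coins. Consider a set $S$ with $\nu$ components and $C_1\nu\log N<|S|\le M$. Each component alternates between the axes. Hence each axis has at least $|S|/3$ vertices in $S$ and at least $M/3$ outside it. By Lemma 6.2, applied to the random assignment of levels, $S$ is closed with probability at most $4e^{-c|S|}$.

A component is determined by a starting vertex and a length. There are thus at most $N^{2\nu}$ sets with $\nu$ components. For $C_1$ large, a union bound proves (6.5).

Let $\partial S$ be the set of edges leaving $S$. Every component that is not a whole cycle has such an edge, so $\nu(S)\le|\partial S|+\log^2N$. Consequently,

$$|S|\le2C_1|\partial S|\log N\quad\text{for closed }S\text{ with }2C_1\log^3N\le|S|\le M.\tag{6.6}$$

By Markov's inequality, with high probability the design is such that (6.6) has conditional probability at least $0.9$ over the coins. Fix such a design that also satisfies Step 1. Let $\mathcal G$ consist of the draws whose coins satisfy (6.6). By (F3), every estimator has risk at least $w^2/3$ somewhere on $\mathcal G$.

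**Step 4: the benchmark.** Fix $\mathbf f\in\mathcal G$ and $\mathbf g\in\mathcal F_2$, and put $\delta=\|\mathbf g-\mathbf f\|_X$. Let $\phi$ correspond to $(g_1-f_1,g_2-f_2)$, and let $\mu$ be a median of $\phi$.

On a first-axis triple showing heads, the value of $\phi$ at the middle is at most its average over the ends. On a second-axis triple showing heads, the reverse inequality holds. Thus all superlevel and sublevel sets of $\phi$ are closed.

Suppose that at least $2C_1\log^3N$ vertices satisfy $\phi\ge\mu+\gamma$, where $\gamma>0$. Put $\zeta=\min\{(\phi-\mu)_+,\gamma\}$ and $S_x=\{\phi>\mu+x\}$. Then (6.6) applies to $S_x$ for $0\le x<\gamma$, and

$$\|\zeta\|^2=\int_0^\gamma2x|S_x|\,dx\le C\log N\sum_{\text{edges }ab}|\zeta(a)^2-\zeta(b)^2|\le C\delta\|\zeta\|\log N .$$

The last step uses the Cauchy–Schwarz inequality and $\mathcal E(\zeta)\le\delta^2$. The same argument applies to $-\phi$. In all cases, therefore,

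$$\#\{|\phi-\mu|\ge\gamma\}\le C\log^3N+C\delta^2\gamma^{-2}\log^2N.\tag{6.7}$$

Suppose $|Z(g_k)-Z(f_k)|=3\ell>0$. By (F1) and (F2), at least $\ell n-1$ vertices satisfy $|\phi-\mu|\ge t\ell/(2w)$. Put $H=t^2wN/\log^2N$, which is of order $\sqrt N/\log^5N$. Then (6.7) gives

$$\ell\le C\frac{\log^3N}{N}+Cw(\delta^2/H)^{1/3}.$$

Since $\log^3N/N\le wH^{-1/3}$, it follows from (2.1) that

$$R_X(\sqrt K;\mathbf f)\le Cw^2(K/H)^{2/3}\qquad\text{for all }K\ge1 .$$

Comparing this with the lower bound $w^2/3$ proves both assertions. $\square$

### 6.8. Proof of Theorem 4.1

**Part (i).** With high probability the design is $\rho$-mixing with $\rho=\log^2N/N$. Also $h=1/n$ and $N_w\le4wN+1$. The functions in Proposition 6.1 therefore have Lipschitz constant at most $C_2wN^2\sqrt{\log N}$. Choose $w$ by

$$wN=\min\Big\{\frac N8,\ \frac{L}{C_2N\sqrt{\log N}}\Big\}.$$

If $wN<\log^3N$, the assertion follows from $\kappa\ge1$. Otherwise $\rho/w\le1/\log N$, and parts (a) and (b) of Proposition 6.1 give $\kappa(X;L)\ge ct^2wN$. This implies the asserted bound.

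**Part (ii).** On each axis, merge the levels into $n'=N/r_0$ consecutive bins of $r_0$ levels. Replacing each coordinate by its bin gives a balanced design with $r=r_0$. Apply the procedure of Section 3 to this binned design, and output any level in the winning bin.

*Step 1: the binned design has $\lambda_-\ge c$.* Fix $k\le3n'/4$ bins on each axis, and put $p=k/n'$. The number of design points lying in both sets of bins is hypergeometric with mean $r_0kp$. By Hoeffding (1963), it is at least $0.9r_0k$ with probability at most

$$\exp\{-r_0k\,\mathrm{KL}(0.9\,\|\,p)\}\le(p/e)^{cr_0k},$$

where KL is the Bernoulli relative entropy. There are at most $(e/p)^{2k}$ choices of the bins. For a large absolute $r_0$, with high probability none of these events occurs for any $k$.

Now consider a set of at most $n'$ vertices in the bipartite graph of bins, with $k$ on one axis and $k'\le k$ on the other. If $k\le3n'/4$, at least $0.1r_0k$ edges leave it. Otherwise at least $r_0(k-k')\ge r_0n'/2$ edges leave it. The graph therefore has edge expansion at least $r_0/20$. Cheeger's inequality (Hoory et al., 2006) gives $\lambda_-\ge c$.

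*Step 2: the bias from binning.* Let $\bar f_k(i)$ be the average of $f_k$ over bin $i$. This is a convex sequence. The difference of the scores of two adjacent complete blocks of size $m$ has the form $\sum_j\alpha_jy_j$. Here $\alpha$ depends only on the binned design, and $\|\alpha\|^2\le Cm$ by (3.2). There are $O(N)$ such statistics.

The mean of such a statistic is the corresponding difference for $\bar f_k$, plus

$$\sum_{l=1}^2\sum_j\alpha_j\big\{f_l(x_{jl})-\bar f_l(\text{bin of }x_{jl})\big\}.\tag{6.8}$$

Given the binned design, the levels within each bin are assigned in uniform random order, independently across bins. If $f_l$ is a hinge $(\cdot-p)_+$, the inner sum in (6.8) is thus a sum of independent centered terms, one for each bin. Each term is bounded by $C/N$ times the norm of $\alpha$ on that bin.

By Hoeffding's inequality, with high probability these sums are at most $C\|\alpha\|\sqrt{\log N}/N$ in absolute value, simultaneously for all the statistics and all hinges at levels.

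On the levels, an $L$-Lipschitz convex function is a constant plus a combination of these hinges with total absolute weight at most $3L$. Hence (6.8) is at most $C\|\alpha\|$ in absolute value when $L\le N/\sqrt{\log N}$.

Define $i^*$ and $\Delta(m)$ from the sequence $\bar f_k$. Each comparison in the proof of (6.2) now fails with probability at most $\Phi(C-c\sqrt m\,\Delta(m))$. Therefore

$$\mathbb E(\hat i-i^*)^2\le C\sum_mm^2e^{-cm\Delta(m)^2}.\tag{6.9}$$

*Step 3: comparison with the benchmark.* Let $d=d_k(1)$ be the modulus for the original design, and put $D=nd$ and $Z=Z(f_k)$. Choose $\mu$ with $\sum_i(\mu-f_k(i/n))_+^2=1/4$, and put $\eta=\mu-f_k(Z)$.

By (6.3), $\{f_k\le\mu\}\subset[Z-d,Z+d]$, so $(2D+1)\eta^2\ge1/4$. Since $f_k$ is $N$-Lipschitz, we also have $2d\ge\min\{1,\eta/N\}$. Together these inequalities give $D\ge c$ and $D\eta^2\ge c$.

Outside $[Z-d,Z+d]$, the slopes of $f_k$ have absolute value at least $\eta/d$. Bin $i^*$ lies within $2r_0/n$ of $Z$, because $f_k$ is strictly monotone on each side of $Z$. For $m\ge CD$, it follows that $\Delta(m)\ge m\eta/(2D)$, and so $m\Delta(m)^2\ge c(m/D)^3$.

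The right side of (6.9) is therefore at most $CD^2$. Hence

$$\mathbb E|\hat Z_k-Z|^2\le Cd^2\le C\omega(1;\mathbf f)\le CR_X(1;\mathbf f).$$

Adding over $k=1,2$ completes the proof. $\square$

## References

Akhavan, A., Gogolashvili, D., and Tsybakov, A. B. (2022). Estimating the minimizer and the minimum value of a regression function under passive design. arXiv:2211.16457.

Belitser, E., Ghosal, S., and van Zanten, H. (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *The Annals of Statistics*, 40:2850–2876.

Bordenave, C. and Collins, B. (2019). Eigenvalues of random lifts and polynomials of random permutation matrices. *Annals of Mathematics*, 190:811–875. Theorem numbering follows arXiv:1801.00876.

Cai, T. T., Chen, R., and Zhu, Y. (2024). Estimation and inference for minimizer and minimum of convex functions: Optimality, adaptivity and uncertainty principles. *The Annals of Statistics*, 52:392–411.

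Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, 39:1012–1041.

Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statistica Sinica*, 25:423–456.

Carpentier, A., Delattre, S., Roquain, E., and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *The Annals of Statistics*, 49:272–294.

Chen, R. (n.d.). Optimal estimation and inference for minimizer and minimum of multivariate additive convex function. Manuscript.

Donoho, D. L. and Tanner, J. (2005). Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proceedings of the National Academy of Sciences*, 102:9446–9451.

Ferrere, B., Gamboa, F., and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

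Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Hoory, S., Linial, N., and Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43:439–561.

Horowitz, J., Klemelä, J., and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli*, 12:271–298.

Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica*, 87:1543–1560.

Kiefer, J. and Wolfowitz, J. (1952). Stochastic estimation of the maximum of a regression function. *The Annals of Mathematical Statistics*, 23:462–466.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

Male, C. (2012). The norm of polynomials in large random and deterministic matrices. *Probability Theory and Related Fields*, 154:477–532.

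Mammen, E. and Yu, K. (2007). Additive isotone regression. *IMS Lecture Notes–Monograph Series*, 55:179–195.

McKay, M. D., Beckman, R. J., and Conover, W. J. (1979). A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics*, 21:239–245.
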